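# A Short Proof of the Generalization Bound for Off-Policy Learning under Sample Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained on a selected sample is useful only if its value on the target population can be certified. Hatt, Tschernutter, and Feuerriegel bound this value, uniformly over a policy class, by an empirical worst-case value plus a Rademacher term. Their argument combines three concentration bounds with the Ledoux–Talagrand comparison theorem. We give a short proof that invokes one outside result, McDiarmid's inequality, and invokes it once. The idea is to center the scores at the worst-case value itself, which turns a ratio into a linear inequality. The proof covers the direct, normalized weighting, and doubly robust methods together. It also strengthens the theorem: for density ratios in $[l,u]$, the factor $u/l$ becomes $u$. Finally, we examine the constant that the original statement leaves unspecified.

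## 1 Introduction

Treatment rules in medicine and public policy are often learned from one population and applied to another. A clinical trial, for example, may enroll some groups of patients much more readily than others. A rule that performs well in the trial can then perform poorly once deployed.

The difficulty is that the selection mechanism is unknown. Hatt, Tschernutter, and Feuerriegel [6] therefore evaluate a policy by its worst weighted average score over a box of weights. Their main guarantee [6, Theorem 1] is that this worst-case value bounds the target value, up to a sampling error that is uniform over the policy class. To prove it, they bound the two-sided error of an oracle ratio estimator. This takes two applications of McDiarmid's inequality, one of Hoeffding's inequality, symmetrization, the Ledoux–Talagrand comparison theorem, a lower bound on a random denominator, and a union bound over three events.

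In this paper, we show that most of these steps can be dropped. Once the scores are centered at the worst-case value, their sample mean under the true weights is nonpositive, while their population mean is the error to be bounded. That error is therefore at most an ordinary deviation of a sample mean. We collect all sampling errors in one random variable, bound its mean by symmetrization and convexity, and apply McDiarmid's inequality once. No comparison theorem or union bound is needed. Since we never divide by the sum of the true weights, we also save a factor $1/l$.

## 2 Preliminaries

This section fixes the notation, recalls the bound to be proved, and reviews the ideas on which we draw.

### 2.1 Setup

An observation $Z=(X,T,Y)$ comprises covariates, a treatment $T\in\{0,1\}$, and an outcome with $|Y|\le C$. Its target distribution is $P$. As in [6], the potential outcomes satisfy consistency, positivity, and ignorability under $P$. Hence
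$$\mu_t(X)=\mathbb E_P[Y(t)\mid X]=\mathbb E_P[Y\mid X,T=t],\qquad |\mu_t|\le C .$$
A policy $\pi:\mathcal X\to[0,1]$ has target value
$$V(\pi)=\mathbb E_P\big[\pi(X)\mu_1(X)+(1-\pi(X))\mu_0(X)\big].$$

The data $Z_1,\dots,Z_n$ are i.i.d. from a training distribution $Q$. We write $Qf=\mathbb E_Q f(Z)$ and $Q_nf=\frac1n\sum_i f(Z_i)$. The uncertainty set is well-specified, meaning that
$$0<l\le R^*:=\frac{\mathrm dP}{\mathrm dQ}\le u .$$
As $QR^*=1$, we have $l\le1\le u$. In [6], $l$ and $u$ come from a bound on the odds of selection. Their particular form plays no role here.

Let $\pi^b(X)=P(T=1\mid X)$ be the behavior policy, and put
$$W=\frac{T}{\pi^b(X)}+\frac{1-T}{1-\pi^b(X)},\qquad \pi_T=T\pi(X)+(1-T)(1-\pi(X)).$$
For the methods that use $W$, positivity means $\eta\le\pi^b\le1-\eta$ for some $\eta>0$, as in [6, Appendix A.2]. Thus $1\le W\le1/\eta$. Following [6, Section 2.3], $\pi^b$ also generated the treatments in the training data, so $QW=2$. Only the normalized weighting method needs this last fact (see Remark 1).

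For a policy class $\Pi$ and independent uniform signs $\sigma_i$, the empirical Rademacher complexity is
$$\mathcal R_n(\Pi)=\mathbb E_\sigma N(\sigma),\qquad\text{where}\quad N(t)=\sup_{\pi\in\Pi}\Big|\frac1n\sum_{i=1}^n t_i\pi(X_i)\Big| .$$
Note that $N$ is a seminorm on $\mathbb R^n$. As usual, suprema over $\Pi$ are assumed measurable.

### 2.2 Problem Formulation

Theorem 1 of [6] covers the direct method (DM), normalized inverse propensity weighting (NIPW), and the doubly robust method (DR), each with the true nuisance functions. All three scores have the form
$$\psi_i(\pi)=\frac{\phi_\pi(Z_i)}{w},\qquad \phi_\pi=\pi_T\,\gamma+(1-\pi_T)\,\gamma',$$
with the following entries.

| Method | $\gamma$ | $\gamma'$ | $w$ | $K_\psi$ |
|---|---|---|---|---|
| DM | $\mu_T$ | $\mu_{1-T}$ | $1$ | $2$ |
| NIPW | $WY$ | $0$ | $Q_nW/2$ | $1/\eta$ |
| DR | $WY-(W-1)\mu_T$ | $\mu_{1-T}$ | $1$ | $2/\eta$ |

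Set $B=CK_\psi$. In every row $|\gamma|+|\gamma'|\le B$. Consequently,
$$\phi_\pi=a\,\pi(X)+b,\qquad |a|\le B,\qquad|\phi_\pi|\le B, \tag{1}$$
where $a=(2T-1)(\gamma-\gamma')$ and $b$ are functions of $Z$ that do not depend on $\pi$. Moreover,
$$Q[R^*\phi_\pi]=\mathbb E_P\,\phi_\pi=V(\pi). \tag{2}$$
For DM, this is the definition of $V$. For NIPW, $\mathbb E_P[W\pi_TY\mid X]$ is the DM score. For DR, $\phi_\pi$ is the DM score plus $W\pi_T(Y-\mu_T)$, which has mean zero under $P$.

**Definition 1** (Worst-case policy value [6]). For a policy $\pi$, let
$$\overline V(\pi)=\max_{R\in[l,u]^n}\frac{\sum_iR_i\psi_i(\pi)}{\sum_iR_i}.$$

Theorem 1 of [6] asserts that, for some constant $K_\psi$ depending on the score, with probability at least $1-\delta$,
$$V(\pi)\le\overline V(\pi)+2C\,\frac ul\,K_\psi\left(\mathcal R_n(\Pi)+\sqrt{\frac{18\log(4/\delta)}{n}}\right)\quad\text{for all }\pi\in\Pi. \tag{3}$$
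Our goal is to prove (3) for all three methods, every policy class, and every $n$.

### 2.3 Related Work

We build on three lines of work.

**Robust off-policy learning.** Kallus and Zhou [7] introduced minimax policy learning with self-normalized, box-constrained weights to guard against hidden confounding. Hatt et al. [6] developed this approach for sample selection, and Lei, Sahoo, and Wager [11] study a different selection model. Later bounds for fair [4] and confounding-robust [5] policy learning follow the pattern of [6], with a separate concentration step for the Rademacher complexity. We know of no proof of (3) other than the argument in [6].

**Self-normalized estimators.** Replacing the maximum of a ratio by a linear inequality is the basis of Dinkelbach's method in fractional programming [3]. In importance sampling, it is standard to avoid a lower bound on the denominator by using that the normalized estimate is itself bounded; see, e.g., Agapiou et al. [1, Theorem 2.1]. Proposition 1 is a one-sided form of this device, applied to the worst-case value.

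**Data-dependent complexity penalties.** Applying a bounded-differences inequality to a deviation minus its random penalty goes back to Koltchinskii [8] and to Bartlett, Boucheron, and Lugosi [2]. Symmetrization is classical, and our convexity step is the usual proof of Kahane's contraction principle [10, Theorem 4.4]. We write out both steps. None of these devices is new. Our contribution is to combine them into a shorter proof of a stronger form of (3).

## 3 Bounding the Policy Value on the Target Population

We first reduce the problem to deviations of sample means (Section 3.1). We then state the generalization bound (Section 3.2) and discuss its constant (Section 3.3).

### 3.1 Centering at the Worst-Case Policy Value

A single random variable controls the error of every policy:
$$D=\sup_{\pi\in\Pi}\,(Q-Q_n)[R^*\phi_\pi]\;+\;B\,|Q_nR^*-1|\;+\;2C\,|w-1| .$$
The last term vanishes for DM and DR.

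**Proposition 1** (Deterministic bound). *Every $\pi\in\Pi$ satisfies $V(\pi)-\overline V(\pi)\le\max\{D,0\}$.*

Appendix A.1 contains the proof. The NIPW scores $\psi_i(\pi)$ share the random denominator $w$, so in general they are dependent and cannot be symmetrized directly. The argument in [6] passes over this point. It causes no difficulty here, because $D$ involves only averages of i.i.d. terms.

### 3.2 Guarantee for Generalizability

Concentration of $D$ now gives the main result.

**Theorem 1** (Generalization bound). *In the setting of Section 2, let $K_\psi$ be as in the table and let $\delta\in(0,1)$. With probability at least $1-\delta$, all $\pi\in\Pi$ satisfy*
$$V(\pi)\le\overline V(\pi)+CuK_\psi\left(2\mathcal R_n(\Pi)+\frac{1+\sqrt{18\log(1/\delta)}}{\sqrt n}\right). \tag{4}$$
*In particular, (3) holds, even with $u$ in place of $u/l$.*

Appendix A.2 contains the proof. Thus $l$ affects the worst-case value but does not enter the sampling error.

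### 3.3 Choice of $K_\psi$

This section is not needed for Theorem 1. The statement in [6] leaves $K_\psi$ unspecified, but its proof names the values $1$ for DM, $(1-\eta)/\eta$ for NIPW, and $(1+\eta)/\eta$ for DR. The values in our table are larger by a factor of at most two. The next result accounts for the difference.

**Proposition 2** (Admissible constants).

1. *For DM, and for NIPW with $\eta=1/2$, the bound (3) fails in general for every $K_\psi<2$.*
2. *For DR, the bound (3) holds with $K_\psi=(1+\eta)/\eta$, even with $u$ in place of $u/l$.*

Appendix A.3 contains the proof. Hence the first two values named in [6] are not valid in general, and the third is recovered. Our constant is optimal for DM and for NIPW at $\eta=1/2$. We make no optimality claim in the other cases.

## 4 Conclusion

The generalization bound of [6] follows from one deterministic inequality and one application of McDiarmid's inequality. Centering at the worst-case value removes the random denominator, and with it the factor $1/l$. The same argument accommodates the dependence among normalized weighting scores.

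## A Mathematical Appendix

### A.1 Proof of Proposition 1

Write $v=\overline V(\pi)$. We may assume $v\le V(\pi)$, since otherwise there is nothing to prove.

The number $\lambda=wv$ is the largest weighted average of the values $\phi_\pi(Z_i)$ with weights in $[l,u]$. Hence $|\lambda|\le B$. The true weights are admissible, so $Q_n[R^*(\phi_\pi-\lambda)]\le0$. By (2) and $QR^*=1$,
$$V(\pi)-\lambda=Q[R^*(\phi_\pi-\lambda)]\le(Q-Q_n)[R^*(\phi_\pi-\lambda)]\le(Q-Q_n)[R^*\phi_\pi]+B|Q_nR^*-1| .$$
This settles DM and DR, where $\lambda=v$.

For NIPW, constant weights give $v\ge Q_n\phi_\pi/w\ge-C\,Q_nW/w=-2C$. Since also $v\le V(\pi)\le C$, we get $\lambda-v=(w-1)v\le2C|w-1|$. Adding this to the display proves the claim. ∎

### A.2 Proof of Theorem 1

We use McDiarmid's inequality [12] in the following form. Let $\Phi$ be a function of $n$ independent variables that changes by at most $c$ when one variable is replaced. Then, with probability at least $1-\delta$,
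$$\Phi\le\mathbb E\Phi+c\sqrt{n\log(1/\delta)/2}.$$
We apply it to $\Phi=D-2uB\,\mathcal R_n(\Pi)$.

*Mean.* By (1), $R^*\phi_\pi=g\pi+R^*b$, where $g=R^*a$ satisfies $|g|\le uB$. The term $(Q-Q_n)[R^*b]$ does not depend on $\pi$ and has mean zero. With an independent copy $(Z_i')$ of the sample, the first term of $D$ therefore has mean
$$\begin{aligned}
\mathbb E\sup_\pi\,(Q-Q_n)[g\pi]
&\le\mathbb E\sup_\pi\frac1n\sum_i\sigma_i\big(g(Z_i')\pi(X_i')-g(Z_i)\pi(X_i)\big)\\
&\le2\,\mathbb E\,N\big(\sigma_1g(Z_1),\dots,\sigma_ng(Z_n)\big)\\
&\le2\|g\|_\infty\,\mathbb E\,\mathcal R_n(\Pi).
\end{aligned}\tag{5}$$
The first line uses Jensen's inequality and the exchangeability of $Z_i$ and $Z_i'$. The second is the triangle inequality. For the third, fix the data. The function $t\mapsto\mathbb E_\sigma N(\sigma_1t_1,\dots,\sigma_nt_n)$ is convex and equals $\mathcal R_n(\Pi)$ at every vertex of $[-1,1]^n$, so it is at most $\mathcal R_n(\Pi)$ on the whole cube.

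Each remaining term of $D$ is zero or has the form $|Q_nh-Qh|$ with $0\le h\le uB$: take $h=BR^*$ and, for NIPW, $h=CW$. Its mean is at most $\sqrt{\operatorname{Var}(h)/n}\le uB/(2\sqrt n)$. Together with (5), this gives $\mathbb E\Phi\le uB/\sqrt n$.

*Differences.* Replacing one observation changes the three terms of $D$ by at most $2uB/n$, $uB/n$, and $uB/n$. It changes $\mathcal R_n(\Pi)$ by at most $1/n$, because policies take values in $[0,1]$. So we may take $c=6uB/n$.

With probability at least $1-\delta$, it follows that
$$D\le uB\left(2\mathcal R_n(\Pi)+\frac{1+\sqrt{18\log(1/\delta)}}{\sqrt n}\right).$$
The right-hand side is nonnegative, so Proposition 1 yields (4). Finally, (4) implies (3) because $1+\sqrt{18\log(1/\delta)}\le2\sqrt{18\log(4/\delta)}$ and $l\le1$. ∎

**Remark 1.** For NIPW, the convention that $\pi^b$ generated the training treatments cannot simply be dropped. Take constant covariates, $Y\equiv y>0$, $P(T=1)=1/4$, $Q(T=1)=1/2$, and $\Pi=\{\pi^b\}$. Then $R^*\in\{1/2,3/2\}$, $\phi_{\pi^b}\equiv y$, and $w\to4/3$ almost surely. So $\overline V(\pi^b)\to3y/4<y=V(\pi^b)$, while the error term in (3) tends to zero.

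### A.3 Proof of Proposition 2

*Part 1.* Let $P=Q$ and $l=u=1$. Let $X$ be uniform on $[0,1]$, and let $T$ be an independent fair coin. Set $Y(1)=y$ and $Y(0)=-y$, where $0<y<C$. Let $\Pi$ be the countable class of indicators of finite unions of intervals with rational endpoints.

Almost surely the $X_i$ are distinct, so $\Pi$ realizes every binary labeling of them. Hence
$$\mathcal R_n(\Pi)=\frac12+\frac1{2n}\,\mathbb E_\sigma\Big|\sum_i\sigma_i\Big|\longrightarrow\frac12 .$$
For fixed $\delta$, the error term in (3) thus tends to $CK_\psi$.

The class contains policies that vanish at every $X_i$ and have $V(\pi)$ arbitrarily close to $y$. For all such policies, $\overline V(\pi)=-y$ under DM, and $\overline V(\pi)=-2y\,Q_n(1-T)\to-y$ under NIPW. Therefore, almost surely,
$$\liminf_{n\to\infty}\;\sup_{\pi\in\Pi}\big(V(\pi)-\overline V(\pi)\big)\ge2y .$$
If $K_\psi<2$, choose $y>CK_\psi/2$. Then (3) fails with probability tending to one.

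*Part 2.* Keep $B=2C/\eta$ and set $L=2Cu(1+\eta)/\eta$, so that $uB\le L\le2uB$. Split the multiplier in (5) as $g=g_0+\xi$, where
$$g_0=R^*(2T-1)(Y-\mu_{1-T}),\qquad \xi=R^*(2T-1)(W-1)(Y-\mu_T).$$
Here $g_0/R^*$ is the imputed treatment effect used in the X-learner [9]. Since $|g_0|\le2Cu$, the argument for (5) bounds its contribution by $4Cu\,\mathbb E\mathcal R_n(\Pi)$.

The second part satisfies $|\xi|\le A:=2Cu(1/\eta-1)$. Since $Y-\mu_T$ is centered given $(X,T)$ under $P$, we have $Q[\xi f(X)]=0$ for every bounded $f$. Thus $\xi$ contributes at most $\mathbb E N(\xi(Z_1),\dots,\xi(Z_n))$, and the $\xi(Z_i)$ are independent and centered given the covariates. A convex function on $[-A,A]$ lies below its chord. Replacing the $\xi(Z_i)$ one at a time by $A\sigma_i$ therefore cannot decrease this expectation, which is consequently at most $A\,\mathbb E\mathcal R_n(\Pi)$.

As $4Cu+A=L$, the variable $D-L\,\mathcal R_n(\Pi)$ has mean at most $uB/\sqrt n$. Its differences are at most $5uB/n$, because $w=1$ and $L\le 2uB$. McDiarmid's inequality and $uB\le L$ give, with probability at least $1-\delta$,
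$$D\le L\left(\mathcal R_n(\Pi)+\frac{1+\sqrt{12.5\log(1/\delta)}}{\sqrt n}\right).$$
By the Cauchy–Schwarz inequality,
$$\big(1+\sqrt{12.5\log(1/\delta)}\big)^2\le13.5\,\big(1+\log(1/\delta)\big)\le18\log(4/\delta).$$
Proposition 1 completes the proof. ∎
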